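\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\one}{\mathbf{1}}

\title{Matrix PI control of identical delay loops: a dimension-free speed limit for pure delay and a threshold of three loops for plants with a lag}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine when cross-coupled PI gains can make $n$ identical delay loops decay faster than the best single loop. For the pure delay process $Ke^{-Ls}$ they never can. In every dimension and for all gain matrices the spectral abscissa is at least $-2/L$, with equality only for nilpotent perturbations of the scalar generic multiplicity-induced-dominancy (GMID) tuning. If the step response does not overshoot in operator norm, the settling time into a band $\delta$ is at least $(L/2)\ln(1/\delta)-CL$, where $C$ is an absolute constant. Both bounds come from an exact sum rule over the characteristic roots. Any positive lag changes the answer. For $Ke^{-Ls}/(1+Ts)$ with real gains, two coupled loops cannot beat the scalar triple-root rate, while $n$ loops can for every $n\ge3$, by means of a dominant root of multiplicity $3n$. For $L/\sqrt8\le T<L$, one fixed three-loop design follows a common setpoint step without overshoot and, at all sufficiently tight bands, settles faster than every non-overshooting scalar tuning with nonnegative gains. Likewise, three identical linearized inverted pendulums can be balanced by delayed PD feedback beyond the classical critical delay, and two cannot. The improvements are strict, but we give no numerical lower bound on their size.
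\end{abstract}

\section{Introduction}

Proportional-integral (PI) control of a process with dead time has a standard analytical benchmark, the tuning that creates a triple real characteristic root \cite{huba}. The multiplicity-induced-dominancy (MID) theory explains why such a root is dominant \cite{bmn,second} and relates it to the limits of stabilizability \cite{balogh}. For the pure delay $Ke^{-Ls}$ the benchmark is the GMID point $KK_p=e^{-2}$, $KK_iL=4e^{-2}$, with decay rate $2/L$. Gulgonul \cite{source} identifies this point as the maximizer of the decay rate among non-overshooting gains, leaves one region of the unconstrained gain plane open (Proposition 3$'$ there), and conjectures that the least non-overshooting settling time is $(L/2)\ln(1/\delta)+O(1)$. First-order-plus-time-delay (FOTD) plants are treated numerically in \cite{source}, and through a tangency condition at a fixed band in \cite{fotd}.

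These limits concern a single loop. A multivariable process whose channels share one delay and one lag can be reduced to $n$ copies of that loop by inverting its static gain. In $H_2$ and $H_\infty$ design with compatible weights, the optimal controller for such a process decouples \cite{hovd}. A matrix PI controller, however, has $2n^2$ gains, and when its two matrices do not commute the characteristic equation need not split into scalar ones. This raises two questions.

The first is whether the rate $2/L$ and the settling time $(L/2)\ln(1/\delta)$ remain limits when all these gains are available. The second is whether the answer survives a lag. The computations in \cite{source} show that a small lag can shorten the settling time at a fixed band, so one should not assume that the pure delay is representative.

We settle both. First, the rate $2/L$ is optimal in every dimension, with no constraint on the gains, and we find all optimizers (Theorem 1). Second, for bounded gains, and in particular for responses without overshoot in operator norm, the settling time is at least $(L/2)\ln(1/\delta)-O(L)$ uniformly in $n$ (Theorem 2). The cases $n=1$ close Proposition 3$'$ of \cite{source} and prove the lower half of its conjecture. Third, for every positive lag and real gains, the scalar triple-root rate is optimal for two loops (Theorem 3) and is not even locally optimal for three or more (Theorem 4). Fourth, for $L/\sqrt8\le T<L$ the three-loop gain can be had without overshoot in the response to a common setpoint step (Theorem 5).

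Theorems 3 and 4 also apply to balancing. An inverted pendulum of natural frequency $\Omega$ is stabilizable by delayed proportional-derivative (PD) feedback exactly when $\Omega L<\sqrt2$ \cite{schurer}. This limit is known to move when acceleration is fed back as well \cite{sieber}. We show that it also moves under PD feedback alone, once three pendulums share a controller.

The ingredients have precedents. Our sum rule is a formula of Poisson--Newton type \cite{munoz}, and the idea of inserting a positive definite test function into such a formula comes from discriminant bounds in number theory \cite{odlyzko}. Removing free coefficients by differentiation and the Gauss--Lucas theorem is a standard scalar device. Determinantal representations of plane curves are classical \cite{vinnikov}. We prove the forms that we need.

Section 2 sets up the loop and the sum rule. Section 3 treats the pure delay and Section 4 treats plants with a lag. Section 5 adds the overshoot constraint, Section 6 compares the limits, and Section 7 lists open problems.

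\section{Problem formulation and a sum rule}

\subsection{Loop, normalization, characteristic roots}

Let the process be $Ke^{-Ls}/(1+Ts)$, where $K$ is an invertible real $n\times n$ matrix and $T\ge0$. It is placed in unity negative feedback with $K_p+K_i/s$. Measure time in units of $L$ and put $\tau=T/L$, $A=KK_p$, $B=KK_iL$. The gains $A,B$ are arbitrary real matrices unless stated otherwise. A reference step $r$ produces the output $Y(t)r$ and the error $E(t)r$, where $E=I-Y$ for $t\ge0$ and $E=0$ for $t<0$. The Laplace transform of $E$ is
\begin{equation}\label{eq:loop}
\widehat E(s)=(1+\tau s)\,\Delta(s)^{-1},\qquad \Delta(s)=s(1+\tau s)I+(As+B)e^{-s}.
\end{equation}
The characteristic roots are the zeros of $\det\Delta$, counted with multiplicity. Write $\alpha(A,B)$ for the supremum of their real parts, and set
\[
\sigma_n(\tau)=\sup_{A,B}\big(-\alpha(A,B)\big),\qquad
T_s(A,B;\delta)=\inf\{t_0\ge0:\ \|E(t)\|\le\delta\ \text{ for all } t\ge t_0\}.
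\]
Here $0<\delta<1$, and $\|\cdot\|$ is the operator norm induced by either the Euclidean or the maximum norm. Positive constants $c,C$ may change from line to line.

For $n=1$ and $\tau=0$, the GMID gains turn $\Delta(p-2)$ into
\begin{equation}\label{eq:D}
D(p)=(p-2)+(p+2)e^{-p},\qquad\text{which satisfies}\quad D(-p)=-e^pD(p).
\end{equation}
We use the known fact that $D$ has a triple zero at $0$ and that all its zeros lie on the imaginary axis \cite[Theorem 3.6]{bmn}.

\subsection{The test function and the sum rule}

The reflection identity in \eqref{eq:D}, noted in \cite{source}, leads to the test function
\begin{equation}\label{eq:Phi}
\Phi(p)=\int_0^1(1-3t+2t^3)\,e^{pt}\,dt=-\frac1p-\frac{3(p-2)\,e^pD(p)}{p^4}.
\end{equation}
The closed form follows by integration by parts. Put $\omega(p)=1/(1+|p|^2)$.

\medskip\noindent\textbf{Lemma 1 (positivity).} \emph{We have $\Phi(2)=-\frac12$, $\Phi(0)=0$, and $2\re\Phi(i\zeta)=3|D(i\zeta)|^2/\zeta^4$ for real $\zeta\ne0$. With $x=\re p$ and absolute constants,}
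\begin{equation}\label{eq:bounds}
\re\Phi(p)\ge c\,|x|\,\omega(p)\quad(x\le0),\qquad
\re\Phi(p)\ge -C\,x\,\omega(p)\quad(0\le x\le2).
\end{equation}
\emph{On each left half-plane, $\re\Phi(p)=O\big((1+|x|)\,\omega(p)\big)$.}

\begin{proof}
The two values and the last estimate are read from \eqref{eq:Phi}. By \eqref{eq:D},
\[
\Phi(p)+\Phi(-p)=-3D(p)\big[(p-2)e^p+p+2\big]/p^4=3D(p)D(-p)/p^4,
\]
which gives the values on the axis. The function $\re\Phi$ is bounded and harmonic for $x\le0$, so it is the Poisson integral of these nonnegative values. Keeping only $|\zeta|\le1$ in that integral gives the first inequality. In the strip $0\le x\le2$ the closed form gives $\Phi'=O(\omega)$, and horizontal integration from the axis gives the second.
\end{proof}

Call $f(s)=\sum_{k=0}^m q_k(s)e^{-ks}$ \emph{admissible} if the $q_k$ are complex polynomials, $q_0$ and $q_m$ are nonzero, and $\deg q_k\le\deg q_0$ for all $k$. The function $\det\Delta$ is admissible, with $q_0=s^n(1+\tau s)^n$ and $m\le n$.

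\medskip\noindent\textbf{Lemma 2 (sum rule).} \emph{Let $f$ be admissible, let $\sigma$ be real and let $f(z)\ne0$. Then}
\begin{align}
\sum_{f(\lambda)=0}\Phi(\lambda+\sigma)&=\frac m2+\sum_{q_0(\gamma)=0}\Phi(\gamma+\sigma),\label{eq:sum}\\
\frac{f'(z)}{f(z)}&=-\frac m2+\sum_{f(\lambda)=0}\frac1{z-\lambda}.\label{eq:pf}
\end{align}
\emph{The infinite sums are limits over a sequence of discs centered at $0$. Their real parts converge absolutely, and $\sum\omega(\lambda)<\infty$.}

\begin{proof}
The case $m=0$ is immediate. Otherwise put $h=f'/f-q_0'/q_0$ and take $C$ and $|s|$ large. Where $\re s\ge C$ the term $q_0$ dominates, so $f\ne0$ and $h=O(|e^{-s}|)$. Where $\re s\le-C\ln|s|$ the term $q_me^{-ms}$ dominates, so $f\neq0$ and $h=-m+O(1/|s|)$.

The translates $f(s+\cdot)$ lie in one finite-dimensional space of entire functions. After normalization they lie in a compact set that does not contain zero. By Hurwitz's theorem, $f$ therefore has a bounded number of zeros in each unit disc, and $|f'(s)/f(s)|\le C(1+1/d(s))$, where $d(s)$ is the distance to the zero set. It follows that an annulus of bounded width and radius $R$ contains $O(\ln R)$ zeros. Together with $\re\lambda=O(\ln|\lambda|)$, this gives the convergence claims. It also lets us choose radii $R\to\infty$ for which $h=O(\ln R)$ on $|s|=R$.

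Let $\psi(s)=c_0/s+O\big((1+|e^s|)/|s|^2\big)$ and integrate $\psi h/(2\pi i)$ over these circles. The arc $\re s\ge C$ contributes $O(1/R)$. The two middle arcs have length $O(\ln R)$ and contribute $O(\ln^2R/R)$. The left arc subtends an angle tending to $\pi$, and its contribution tends to $-c_0m/2$. The residue theorem gives \eqref{eq:sum} for $\psi(s)=\Phi(s+\sigma)$, where $c_0=-1$, and \eqref{eq:pf} for $\psi(s)=1/(s-z)$.
\end{proof}

\subsection{From roots to settling times}

The next estimate does not involve residues, so it stays uniform when roots collide.

\medskip\noindent\textbf{Lemma 3 (root bound).} \emph{Suppose $\|A\|\le M$ and $T_s=T_s(A,B;\delta)<\infty$. Every characteristic root $\lambda$ satisfies $\re\lambda\le0$ and}
\begin{equation}\label{eq:root}
|1+\tau\lambda|\,e^{(T_s+2)\re\lambda}\le C_0\,\delta\,(1+|\lambda|)(1+\tau|\lambda|),
\end{equation}
\emph{where $C_0$ depends only on $M$ and $\tau$.}

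\begin{proof}
Let $u$ be a row vector of dual norm one with $u\Delta(\lambda)=0$. For $t_0\ge T_s$, let $\chi$ be a translate of a fixed smooth function, equal to $1$ for $t\le t_0+1$ and to $0$ for $t\ge t_0+2$. By \eqref{eq:loop}, the distribution $\tau E''+E'+AE'(\cdot-1)+BE(\cdot-1)$ sends a test function $\varphi$ to $(\varphi(0)-\tau\varphi'(0))I$. Take $\varphi=\chi e^{-\lambda t}$ and multiply by $u$ on the left. This gives
\[
(1+\tau\lambda)u=\int e^{-\lambda t}\,u\,H(t)\,E(t)\,dt,
\]
where
\[
H(t)=\Big[\lambda(1+\tau\lambda)\big(\chi(t)-\chi(t+1)\big)-(1+2\tau\lambda)\chi'(t)+\tau\chi''(t)\Big]I-e^{-\lambda}\chi'(t+1)A.
\]
The first term is supported in $[t_0,t_0+2]$ and the second in $[t_0,t_0+1]$. Hence
\[
|1+\tau\lambda|\le C_0\,\delta\,(1+|\lambda|)(1+\tau|\lambda|)\max_{t_0\le t\le t_0+2}|e^{-\lambda t}|.
\]
If $\re\lambda>0$, letting $t_0\to\infty$ gives a contradiction. The choice $t_0=T_s$ now gives \eqref{eq:root}.
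\end{proof}

\section{The pure delay: limits that hold in every dimension}

In this section $\tau=0$. Taking $\sigma=2$ in \eqref{eq:sum} and using $\Phi(2)=-\frac12$, we obtain for all gains
\begin{equation}\label{eq:budget}
\sum_{\det\Delta(\lambda)=0}\re\Phi(\lambda+2)=\frac{m-n}{2}\le0.
\end{equation}
Each root to the left of $\re s=-2$ contributes a positive amount, which must be offset by roots to the right of that line.

\subsection{The decay rate}

\noindent\textbf{Theorem 1 (dimension-free decay limit).} \emph{Let $\tau=0$. For every $n$ and all real or complex $n\times n$ gains, $\alpha(A,B)\ge-2$. Equality holds if and only if $(A-e^{-2}I)s+(B-4e^{-2}I)$ is nilpotent for every $s$. In particular $\sigma_n(0)=2$.}

\begin{proof}
Put $\ell(s)=e^{-2}(s+4)$ and suppose $\alpha\le-2$. By Lemma 1 every term of \eqref{eq:budget} is nonnegative, so every term vanishes. By Lemma 1 again, each root satisfies $\re\lambda=-2$ and $D(\lambda+2)=0$, that is, $\lambda e^\lambda=-\ell(\lambda)$.

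Write $\det(wI+As+B)=(w+\ell(s))^j\,G(w,s)$ with $j$ maximal. Then $G$ is monic of degree $n-j$ in $w$, and $G(-\ell(s),s)$ is a nonzero polynomial. Every zero of $G(se^s,s)$ is a characteristic root, hence a zero of this polynomial. So $G(se^s,s)$ has finitely many zeros, and by Hadamard's theorem it is a polynomial times a single exponential. Distinct exponentials are linearly independent over the polynomials, so $G=w^{n-j}$. Since $0$ is not a root, $j=n$. This is the stated nilpotency.

Conversely, nilpotency gives $\det\Delta(s)=D(s+2)^n$, so $\alpha=-2$.
\end{proof}

\subsection{The settling time}

Theorem 1 alone does not bound the settling time. The root that it supplies could have a very high frequency, and then \eqref{eq:root} says little. The sum rule shows that high-frequency roots cannot offset all the others.

\medskip\noindent\textbf{Theorem 2 (dimension-free settling floor).} \emph{Let $\tau=0$. For each $M$ there is a constant $C(M)$ such that, for every $n$, all gains with $\|A\|,\|B\|\le M$ and all $\delta\in(0,1)$,}
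\begin{equation}\label{eq:floor}
T_s(A,B;\delta)\ge\tfrac12\ln(1/\delta)-C(M).
\end{equation}
\emph{If there is no overshoot, in the sense that $\|Y(t)\|\le1$ for all $t$, then \eqref{eq:floor} holds with an absolute constant.}

\begin{proof}
On $[1,2)$ we have $Y(t)=A+B(t-1)$. Absence of overshoot thus allows $M=2$, and it suffices to prove \eqref{eq:floor}. All constants below depend on $M$ at most.

Assume $T_s<\infty$, and put $t_*=T_s+2$ and $\Lambda=\ln\big(1/(C_0\delta)\big)-2t_*$. We must bound $\Lambda$ from above, and may assume $\Lambda\ge0$. For each root write $p=\lambda+2$, $x=\re p$ and $\omega=\omega(p)$. Lemma 3 gives
\begin{equation}\label{eq:x}
x\le2,\qquad t_*x\le\ln(3+|p|)-\Lambda.
\end{equation}
Call the root \emph{slow} if $x>-1/t_*$. A slow root has $-\frac52<\re\lambda\le0$ and $|p|>e^{\Lambda-1}-3$.

We first count slow roots. Fix $d\ge1$ with $2Me^{-d}\le\frac12$, and put $s_k=d+ik$ for $k\in\mathbb Z$. Then $\|\Delta(s_k)/s_k-I\|\le\frac12$, so $|\det\Delta(s_k)|\ge(|s_k|/2)^n$. On the disc of radius $2(d+3)$ about $s_k$ we have $|\det\Delta|\le(C|s_k|)^n$. By Jensen's formula the concentric disc of half that radius contains at most $Cn$ roots. It contains every slow root with $|\im\lambda-k|\le\frac12$. Summing over $k$ gives
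\begin{equation}\label{eq:slow}
\sum_{\rm slow}\omega\ln(3+|p|)\le n\,\phi(\Lambda),\qquad
\phi(\Lambda)=C\sum_{|k|\ge e^{\Lambda-1}-6}\frac{\ln(3+|k|)}{1+k^2}.
\end{equation}
Note that $\phi(\Lambda)\to0$ as $\Lambda\to\infty$.

By \eqref{eq:x} and \eqref{eq:slow}, $\sum_{x>0}x\omega\le n\phi(\Lambda)/t_*$. By \eqref{eq:budget} and \eqref{eq:bounds}, $\sum_{x<0}|x|\omega\le C\sum_{x>0}x\omega$. Hence, summing over all roots,
\[
\sum|x|\,\omega\le Cn\,\phi(\Lambda)/t_*.
\]
A root that is not slow has $1\le t_*|x|$, and the slow ones are covered by \eqref{eq:slow}. Therefore $\sum(1+|x|)\omega\le Cn\phi(\Lambda)$.

Finally apply \eqref{eq:sum} with $\sigma=-1$, together with the last estimate of Lemma 1:
\[
n\,\Phi(-1)\le\sum\re\Phi(p-3)\le C\sum(1+|x|)\,\omega\le Cn\,\phi(\Lambda).
\]
The dimension cancels, and $\Phi(-1)>0$ by \eqref{eq:bounds}. So $\phi(\Lambda)\ge c$, which bounds $\Lambda$.
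\end{proof}

The coefficient $\frac12$ in \eqref{eq:floor} cannot be increased when $M\ge4e^{-2}$, because the error of the decoupled GMID tuning decays at every rate below $2$ \cite{michiels}.

\section{Plants with a lag: two loops against three}

\subsection{What is known (one loop)}

From now on $\tau>0$. Put $w(s)=s(1+\tau s)e^s$, so that $e^s\Delta=wI+As+B$ and
\[
w''(s)=\big(\tau s^2+(4\tau+1)s+2\tau+2\big)e^s.
\]
The zeros of $w''$ are $-\sigma_*$ and $-\sigma_*-1/\eta$, where
\begin{equation}\label{eq:sigma}
\sigma_*=2-\frac{\sqrt{1+8\tau^2}-1}{2\tau},\qquad
\eta=\frac{\tau}{\sqrt{1+8\tau^2}}\in\Big(0,\frac1{\sqrt8}\Big).
\end{equation}
The triple-root gains are $a_*=-w'(-\sigma_*)$ and $b_*=a_*\sigma_*-w(-\sigma_*)$. With $p=s+\sigma_*$ and $\kappa=\tau e^{-\sigma_*}/(6\eta)$,
\begin{equation}\label{eq:v}
w(s)+a_*s+b_*=\kappa\,v(p),\qquad v''(p)=6p(1+\eta p)e^p,\qquad v(0)=v'(0)=0.
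\end{equation}
Comparison of Taylor series shows that
\begin{equation}\label{eq:V}
v=p^3V,\qquad V=V_0+\eta pV_0',\qquad V_0(p)=\frac{6e^pD(p)}{p^3}=\int_0^16t(1-t)e^{pt}\,dt.
\end{equation}
For one loop, the dominance and optimality of this triple root belong to the MID theory \cite{second,balogh}. We include a short proof of the strict dominance used below.

\medskip\noindent\textbf{Lemma 4 (spectral gap).} \emph{There is $\rho>0$ such that $V$ has no zero in $\re p\ge-\rho$.}

\begin{proof}
We have $V(0)=1$. Let $\re p\ge0$ and $p\ne0$. If $V_0(p)\ne0$, then \eqref{eq:pf} applied to $D$ gives $\re(V_0'/V_0)\ge\frac12$. So $V/(pV_0)=1/p+\eta V_0'/V_0$ has positive real part. If $V_0(p)=0$, then $p$ is imaginary and $(e^pD)'=(p-1)e^p+1\neq0$, because $|p-1|>1$. So $V=\eta pV_0'\ne0$. Since $\tau>0$, the equation is retarded and has finitely many roots in each right half-plane, which gives $\rho$.
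\end{proof}

\subsection{Two loops give nothing}

\noindent\textbf{Theorem 3 (two loops).} \emph{Let $\tau>0$ and $n\le2$. For all real gains there is a characteristic root with $\re\lambda\ge-\sigma_*$. Hence $\sigma_1(\tau)=\sigma_2(\tau)=\sigma_*$.}

\begin{proof}
The case $n=1$ follows from $n=2$ by duplicating the loop, and Lemma 4 shows that $\sigma_*$ is attained. Call a function of $p$ \emph{stable} if it has no zero in $\re p\ge0$.

Consider $G=e^{\mu p}f(p)$, where $f$ is admissible, $\deg q_0\ge1$, $\mu>0$ and $\mu\ge m/2$. By \eqref{eq:pf},
\begin{equation}\label{eq:GL}
\frac{G'(p)}{G(p)}=\mu-\frac m2+\sum_{G(\lambda)=0}\frac1{p-\lambda}.
\end{equation}
The sum is nonempty, since $G$ is not a pure exponential. If $G$ is stable, the right side has positive real part for $\re p\ge0$, so $G'$ is stable. As $G'$ has the same form as $G$, all derivatives of $G$ are stable.

For $n=2$, \eqref{eq:v} gives
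\[
F:=\kappa^{-2}e^{2s}\det\Delta=v^2+\Big(\frac{\beta_0}6+\frac{\beta_1}{24}\,p\Big)v+q(p),
\]
with $\beta_0,\beta_1$ real and $\deg q\le2$. Suppose that $F$ is stable. Taking $\mu=2$ shows that $F'''$ is stable. It contains only the exponentials $e^{2p}$ and $e^p$, so the argument applies again to $g=e^{-3p/2}F'''$, with $\mu=\frac12$ and $m\le1$. Thus $g$ and all its derivatives are stable. They are positive for large real $p$, so every Taylor coefficient $g_j$ of $g$ at $0$ is positive.

We need one Hurwitz-type inequality. Apply \eqref{eq:GL} to $g'$, and let $z_j=-1/\lambda_j$ run over the negative reciprocals of its zeros. These are closed under conjugation and have positive real part. Then $g''/g'=S_1-S_2p+S_3p^2+\cdots$, where $S_1\ge\sum\re z_j$ and
\[
S_3=\sum\re(z_j^3)\le\sum(\re z_j)^3\le S_1^3.
\]
Comparing coefficients gives $3(6g_2g_3-4g_1g_4)=g_1^2(S_1^3-S_3)$. Hence
\begin{equation}\label{eq:hurwitz}
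3g_2g_3\ge2g_1g_4.
\end{equation}

From \eqref{eq:v} we have $(v^2)'''=120p^3+210(1+\eta)p^4+O(p^5)$ and
\[
v'''=6e^p\big[1+(1+2\eta)p+\eta p^2\big],\qquad (pv)'''=6pe^p\big[4+(1+5\eta)p+\eta p^2\big].
\]
Put $\gamma=(5\eta-1)/4$, so that $\gamma<\frac15$ by \eqref{eq:sigma}. The first five coefficients are
\begin{align*}
g_0&=\beta_0,\qquad g_1=\big(\tfrac12+2\eta\big)\beta_0+\beta_1,\\
g_2&=-\tfrac38\beta_0+\gamma\beta_1=\gamma g_1-\tfrac18\big(2+\eta+20\eta^2\big)\beta_0,\\
g_3&=120+\big(\tfrac5{48}-\tfrac\eta4\big)\beta_0-\tfrac{3\eta}8\beta_1,\\
g_4&=30+210\eta+\big(\tfrac\eta{12}-\tfrac7{384}\big)\beta_0+\big(\tfrac\eta{32}+\tfrac1{96}\big)\beta_1.
\end{align*}
Positivity of $g_0,g_1,g_2$ forces $0<g_2<\gamma g_1$. Hence $\eta>\frac15$, $g_2<g_1/5$ and $\beta_1>\beta_0>0$. Then
\[
g_3\le120+\tfrac{13}{240}\beta_0-\tfrac3{40}\beta_1<120,\qquad
g_4\ge72-\tfrac1{640}\beta_0+\tfrac1{60}\beta_1>72.
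\]
So $3g_2g_3<72g_1<2g_1g_4$, contradicting \eqref{eq:hurwitz}.
\end{proof}

\subsection{Three loops give a faster decay}

Geometrically, the roots are the intersections of the graph $v=v(p)$ with an algebraic curve of degree $n$ chosen by the gains. For $n=1$ the curve is a line, and a triple root can occur only at an inflection point. We show that for $n\ge3$ a contact of order $3n$ can slide along the graph. In what follows, a polynomial in the indeterminates $(v,p)$ is also viewed as a function of $p$ through $v=v(p)$.

\medskip\noindent\textbf{Lemma 5 (a cubic with contact of order eight).} \emph{There is a real cubic $W=v-p^3+c_1pv+c_2p^2v+c_3v^2+c_4pv^2$ such that $W=Jp^8+O(p^9)$ on the graph, where}
\begin{equation}\label{eq:J}
J=\frac1{1400}+\frac{\eta}{280}+\frac{\eta^2}{70}+\frac{9\eta^3}{200}+\frac{3\eta^4}{32}+\frac{3\eta^5}{32}>0.
\end{equation}

\begin{proof}
Write $1/V=1+r_1p+r_2p^2+\cdots$. Since $p^3=v/V$,
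\[
(1+r_1p+r_2p^2)v-p^3=-v^2\big[r_3+(r_4+r_1r_3)p+(r_5+r_1r_4+r_2r_3)p^2+O(p^3)\big].
\]
Take $(c_1,c_2,c_3,c_4)=(r_1,r_2,r_3,r_4+r_1r_3)$. Then $J=-(r_5+r_1r_4+r_2r_3)$, so $-2J$ is the coefficient of $p^5$ in $V^{-2}$.

By \eqref{eq:V}, $V=V_0(1+\frac12\eta p\psi)$, where
\begin{align*}
\psi&=2V_0'/V_0=1+\tfrac1{10}p-\tfrac1{1400}p^3+O(p^5),\\
V_0^{-2}&=1-p+\tfrac9{20}p^2-\tfrac7{60}p^3+\tfrac{19}{1050}p^4-\tfrac1{700}p^5+O(p^6).
\end{align*}
For $k=0,\dots,5$, the coefficient of $p^{5-k}$ in $V_0^{-2}\psi^k$ is, in turn,
\[
-\tfrac1{700},\quad \tfrac1{140},\quad -\tfrac4{105},\quad \tfrac9{50},\quad -\tfrac35,\quad 1.
\]
Multiplying by $(k+1)(-\eta/2)^k$ and adding gives \eqref{eq:J}.
\end{proof}

The curves that we construct must come from real gain matrices. The model for this is the pencil
\begin{equation}\label{eq:N0}
N_0(\xi,x)=\begin{pmatrix}\xi+x&x&-1\\-x&\xi&0\\1&0&\xi-x\end{pmatrix},\qquad \det N_0=\xi^3+\xi-x^3,
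\end{equation}
whose adjugate is
\begin{equation}\label{eq:adj}
\adj N_0=\begin{pmatrix}\xi^2-x\xi&x^2-x\xi&\xi\\x\xi-x^2&\xi^2-x^2+1&x\\-\xi&x&\xi^2+x\xi+x^2\end{pmatrix}.
\end{equation}
For $n\ge3$, let $\mathcal P_n$ be the real span of $x^3\xi^{n-3}$ and of the monomials $x^i\xi^j$ with $i\le2$ and $i+3j\le3n-2$. In particular, $\mathcal P_3$ consists of all polynomials of degree at most three without a $\xi^3$ term.

\medskip\noindent\textbf{Lemma 6 (real pencils).} \emph{Every polynomial in $\xi^n+\mathcal P_n$ that is close enough to $\xi^{n-3}(\xi^3+\xi-x^3)$ equals $\det(\xi I+x\Gamma_1+\Gamma_0)$, with real $n\times n$ matrices $\Gamma_0,\Gamma_1$ that depend smoothly on it. For $n=3$ the pencil at the base point is $N_0$.}

\begin{proof}
Let $N$ range over real $3\times3$ pencils of this form. The differential of $\det$ at $N_0$ is $\dot N\mapsto\operatorname{tr}(\dot N\adj N_0)$, where the entries of $\dot N$ are arbitrary affine functions of $x$. The entries of \eqref{eq:adj} span all polynomials of degree at most two. So the differential maps onto $\mathcal P_3$, and the implicit function theorem settles $n=3$.

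For $n=3+k$, let $Z$ be the $k\times k$ upper shift matrix and let $R$ be a $k\times3$ matrix with rows $R_1,\dots,R_k$. With coordinate vectors $e_2\in\mathbb R^3$ and $e_1\in\mathbb R^k$, a Schur complement gives
\[
\det\begin{pmatrix}N&e_2e_1^{\mathsf T}\\R&\xi I-Z\end{pmatrix}
=\xi^k\det N-\sum_{j=1}^k\xi^{k-j}R_j(\adj N)e_2\ \in\ \xi^n+\mathcal P_n.
\]
At $(N,R)=(N_0,0)$, variations of $N$ give $\xi^k\mathcal P_3$. The second column of \eqref{eq:adj} is $(x^2,1-x^2,x)^{\mathsf T}+\xi(-x,\xi,0)^{\mathsf T}$. So for $j=1,\dots,k$ in turn, variations of $R_j$ add $\xi^{k-j}$, $x\xi^{k-j}$ and $x^2\xi^{k-j}$ to the range. The differential is again onto.
\end{proof}

\medskip\noindent\textbf{Theorem 4 (three or more loops).} \emph{Let $\tau>0$ and $n\ge3$. For every sufficiently small $\varepsilon>0$ there are real gains $A=a_*I+O(\varepsilon^{1/3})$ and $B=b_*I+O(\varepsilon^{1/3})$ for which $-\sigma_*-\varepsilon$ is a root of multiplicity $3n$ and all other roots lie strictly to its left. Hence $\sigma_n(\tau)>\sigma_*$.}

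\begin{proof}
Put $\phi_{i+3j}=p^iv^j$ for $i\le2$ and $i+3j\le3n-2$, and put $\phi_{3n-1}=v^{n-3}W/J$. By Lemma 5, $\phi_k=p^k+O(p^{k+1})$ for $0\le k<3n$. The Wronskian of these functions is therefore nonzero near $0$. For small $\varepsilon$ there are thus unique real numbers $d_k(\varepsilon)$ such that
\begin{equation}\label{eq:Feps}
F_\varepsilon:=v^n+\sum_{k=0}^{3n-1}d_k(\varepsilon)\,\phi_k=(p+\varepsilon)^{3n}\,U_\varepsilon(p)
\end{equation}
with $U_\varepsilon$ entire. They are analytic in $\varepsilon$ and vanish at $0$, so $U_\varepsilon=V^n+O(\varepsilon)$ locally uniformly. Comparing Taylor coefficients at $p=0$ in increasing order gives
\[
d_k=O(\varepsilon^{3n-k}),\qquad d_{3n-1}=3n\varepsilon+O(\varepsilon^2).
\]

Define $\theta>0$ by $3n\varepsilon=J\theta^6$. As a polynomial in two indeterminates,
\[
\theta^{-3n}F_\varepsilon(\theta^3\xi,\theta x)=\xi^{n-3}(\xi^3+\xi-x^3)+O(\theta),
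\]
and this polynomial belongs to $\xi^n+\mathcal P_n$. Lemma 6 gives real matrices $\Gamma_0,\Gamma_1$, convergent as $\theta\to0$, with
\[
F_\varepsilon=\det M_\theta,\qquad M_\theta=vI+\theta^2p\,\Gamma_1+\theta^3\Gamma_0.
\]
Choose
\begin{equation}\label{eq:gains}
A=a_*I+\kappa\theta^2\Gamma_1,\qquad B=b_*I+\kappa\big(\sigma_*\theta^2\Gamma_1+\theta^3\Gamma_0\big).
\end{equation}
Then $e^s\Delta=\kappa M_\theta$, so the roots are the zeros of \eqref{eq:Feps}.

Take $\rho$ from Lemma 4. In $\re p\ge-\rho$ we have $\|(As+B)e^{-s}\|<|s(1+\tau s)|$ outside a disc that does not depend on small $\theta$, so there are no roots outside it. On the remaining compact part of the half-plane, $U_\varepsilon$ converges uniformly to $V^n$, which has no zero there. For small $\varepsilon$ the only root in $\re p\ge-\rho$ is therefore $p=-\varepsilon$.
\end{proof}

Since $J>0$ also at $\eta=0$, the multiple root can be moved left for the pure delay too. What fails there is Lemma 4. The other roots already lie on the critical line, and by \eqref{eq:budget} some root must then end up to its right.

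\section{Three coupled loops settle faster than any non-overshooting single loop}

Let $T_s^*(\delta)$ be the infimum of the settling time over scalar gains $a,b\ge0$ whose step response satisfies $y(t)\le1$ for all $t$. This is the FOTD problem of \cite[Section 7]{source}, in which the gains may be retuned for each band. Write $\one=(1,1,1)^{\mathsf T}$.

\medskip\noindent\textbf{Theorem 5 (faster settling without overshoot).} \emph{Let $1/\sqrt8\le\tau<1$. There is one pair of real $3\times3$ gains such that all three outputs stay below $1$ for all time after the common step $r=\one$, and}
\[
\limsup_{\delta\to0}\ \frac{T_s(A,B;\delta)}{T_s^*(\delta)}<1.
\]

The settling statement covers steps in every direction. The overshoot statement concerns the common step only.

\begin{proof}
Put $\nu=1/\tau-\sigma_*$. By \eqref{eq:sigma}, the two assumptions on $\tau$ mean $\eta\ge\frac14$ and $\nu>0$.

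\emph{The scalar floor.} For one loop, $y(2)=\tau^{-1}\int_0^1(a+bt)e^{-(1-t)/\tau}dt$, so the feasible gains are bounded. Theorem 3 gives a root with $\re\lambda\ge-\sigma_*$. For this root, $|\lambda(1+\tau\lambda)|\le e^{\sigma_*}|a\lambda+b|$ bounds $|\lambda|$ uniformly, and $|1+\tau\lambda|\ge\tau\nu$. Lemma 3 then gives
\begin{equation}\label{eq:scalarfloor}
T_s^*(\delta)\ge\sigma_*^{-1}\ln(1/\delta)-C.
\end{equation}

\emph{The response at $\theta=0$.} Use the gains \eqref{eq:gains} with $n=3$. The weighted error $\mathcal E_\theta(t)=e^{\sigma_*t}E(t)$ has transform
\begin{equation}\label{eq:weighted}
\widehat{\mathcal E}_\theta(p)=6\eta(p+\nu)e^pM_\theta^{-1}
=\frac{6\eta(p+\nu)e^p\adj M_\theta}{(p+\varepsilon)^9\,U_\varepsilon(p)}.
\end{equation}
Integration by parts in \eqref{eq:V} gives $V=\int_0^1k(t)e^{pt}dt$ with $k(t)=6t[1-2\eta-(1-3\eta)t]$. Here $k(0)=0$ and $k(1)=6\eta$. The affine function $k'$ is nonnegative on $[0,1]$, since $k'(0)=6(1-2\eta)$ and $k'(1)=6(4\eta-1)$. Another integration by parts gives $pe^{-p}V=6\eta(1-\widehat h)$, where $h(t)=k'(1-t)/(6\eta)\ge0$ on $[0,1]$ and $h=0$ elsewhere. Hence
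\[
\widehat{\mathcal E}_0=\frac{p+\nu}{p^2}\sum_{j\ge0}\widehat h^{\,j}\,I.
\]
So $\mathcal E_0(t)$ is a scalar matrix whose diagonal entry is at least $1+\nu t$.

\emph{Large times, uniformly in $\theta$.} Fix a real vector $z$ with $z^{\mathsf T}\one=1$, and expand
\[
G(p):=(p+\varepsilon)^9\,z^{\mathsf T}\widehat{\mathcal E}_\theta(p)\one=\sum_{j\ge0}G_j\,(p+\varepsilon)^j.
\]
By \eqref{eq:loop}, $\widehat{\mathcal E}_\theta-I/(p+2\rho)=O(|p|^{-2})$ at infinity in $\re p\ge-\rho$. By \eqref{eq:weighted} it is bounded on the line $\re p=-\rho$. Both estimates are uniform for small $\theta$. Moving the inversion contour to that line gives, uniformly,
\begin{equation}\label{eq:residue}
z^{\mathsf T}\mathcal E_\theta(t)\one=e^{-\varepsilon t}\sum_{j=0}^8G_j\frac{t^{8-j}}{(8-j)!}+O(e^{-\rho t}).
\end{equation}
The function $G$ is uniformly bounded on a fixed disc about $0$, so $G_7,G_8=O(1)$. Moreover, $\theta^{-3}M_\theta(-\varepsilon+\theta x)\to N_0(x^3,x)$ uniformly for $|x|\le1$. Cauchy's formula then gives $G_j=6\eta\nu\,\theta^{6-j}(\gamma_j+o(1))$ for $j\le6$, where
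\[
\sum_{j=0}^6\gamma_jx^j=z^{\mathsf T}\adj N_0(x^3,x)\,\one.
\]
The sum in \eqref{eq:residue} is therefore $6\eta\nu\,t^2Q_\theta(\theta t)+O(1+t)$. Here $Q_\theta$ is a polynomial of degree at most six that tends coefficientwise to $Q_0(u)=\sum_j\gamma_ju^{6-j}/(8-j)!$.

The entries of \eqref{eq:adj} add up to $3\xi^2+2x+1$. For $z=\one/3$ this gives
\[
Q_0(u)=\frac12+\frac{2u^5}{3\cdot7!}+\frac{u^6}{3\cdot8!}\ge c\,(1+u^6)\qquad(u\ge0).
\]
Such a bound survives small changes of the coefficients, because $u^j\le1+u^6$ for $0\le j\le6$. Thus for each fixed $z$ close enough to $\one/3$ and all small $\theta$,
\[
e^{\varepsilon t}\,z^{\mathsf T}\mathcal E_\theta(t)\one\ge c\,t^2-C(1+t).
\]
The right side is positive beyond a time $t_1$ that does not depend on $\theta$. On $[0,t_1]$ the method of steps gives $\mathcal E_\theta\to\mathcal E_0$ uniformly. So $z^{\mathsf T}E(t)\one>0$ for all $t\ge0$ once $\theta$ is small.

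\emph{Choice of coordinates.} Let $S=\mu I+(1-\mu)\one\one^{\mathsf T}/3$, with $\mu>0$ so small that the preceding step applies to each row of $S$. Then fix $\theta>0$ small enough for all three rows. The matrix $S$ is invertible and $S\one=\one$. The gains $SAS^{-1},SBS^{-1}$ have error matrix $SE(t)S^{-1}$. Their error after the common step is $SE(t)\one$, which is positive in every component.

The same contour shift gives $\|SE(t)S^{-1}\|\le C(1+t^8)e^{-(\sigma_*+\varepsilon)t}$. With \eqref{eq:scalarfloor}, the upper limit in the theorem is at most $\sigma_*/(\sigma_*+\varepsilon)$.
\end{proof}

\section{Comparison ladder: pure delay, lag and inverted pendulums}

The sum rule also caps what coupling can achieve in the presence of a lag. We use the series
\begin{equation}\label{eq:series}
-\Phi(p)=\sum_{k\ge1}\frac{3k\,p^k}{k!\,(k+1)(k+2)(k+4)}=\frac p{10}+\frac{p^2}{24}+\frac{3p^3}{280}+\frac{p^4}{480}+\cdots.
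\end{equation}

\medskip\noindent\textbf{Proposition 1 (bounded benefit).} \emph{Let $\tau>0$. If $\alpha(A,B)\le-\sigma$ in some dimension, then $\Phi(\sigma)+\Phi(\sigma-1/\tau)\ge-\frac12$. Hence $\sup_n\sigma_n(\tau)<\infty$, and for example $\sigma_n(1)\le1.8$ for all $n$.}

\begin{proof}
The real part of the left side of \eqref{eq:sum} is nonnegative by Lemma 1. The right side is at most $n[\frac12+\Phi(\sigma)+\Phi(\sigma-1/\tau)]$. By \eqref{eq:series}, the bracket tends to $-\infty$ as $\sigma\to\infty$. The displayed terms already make it negative at $\tau=1$, $\sigma=1.8$.
\end{proof}

\medskip\noindent\textbf{Corollary 1 (coupled pendulums).} \emph{Consider $\ddot q(t)=\Omega^2q(t)-A\dot q(t-L)-Bq(t-L)$, with $q\in\mathbb R^n$, $\Omega>0$ and real matrices $A,B$. For $n\le2$, exponentially stabilizing gains exist if and only if $\Omega L<\sqrt2$. For each $n\ge3$ there is $\epsilon_n>0$ such that they exist whenever $\Omega L<\sqrt2+\epsilon_n$. For $\Omega L\ge2.2$ they exist for no $n$.}

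\begin{proof}
Take $L=1$. Replacing $s$ by $s+\Omega$ and dividing by $2\Omega$ turns the characteristic matrix into \eqref{eq:loop} with $\tau=1/(2\Omega)$, after an invertible real change of the gains. So stabilization is possible exactly when $\sigma_n(\tau)>\Omega$. By \eqref{eq:sigma}, $\sigma_*-\Omega=2-\sqrt{2+\Omega^2}$. Theorem 3 now gives the first claim. Theorem 4 gives stabilizing gains for $\Omega\le\sqrt2$. Those for $\Omega=\sqrt2$ still work for slightly larger $\Omega$, since the abscissa of a retarded system is continuous in its coefficients \cite{michiels}.

Finally, Proposition 1 with $\sigma=\Omega$ requires $-\Phi(\Omega)-\Phi(-\Omega)\le\frac12$. By \eqref{eq:series} this implies $\Omega^2/12+\Omega^4/240\le\frac12$, which fails for $\Omega\ge2.2$.
\end{proof}

Table 1 collects the results.

\begin{table}[htbp]\centering
\caption{Limits for real matrix gains, with time in units of $L$.}
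\begin{tabular}{llll}\hline
process & quantity & $n=1,2$ & $n\ge3$\\\hline
pure delay & best decay rate & $2$ & $2$\\
FOTD, $T>0$ & best decay rate & $\sigma_*$ & above $\sigma_*$, bounded in $n$\\
FOTD, $T=L$ & best decay rate & $1$ & in $(1,\,1.8]$\\
inverted pendulums & supremum of stabilizable $\Omega L$ & $\sqrt2$ & in $(\sqrt2,\,2.2]$\\\hline
\end{tabular}
\end{table}

\section{Conclusions and open problems}

The GMID rate $2/L$ limits PI control of a pure delay in every dimension, and for bounded gains so does the settling floor $(L/2)\ln(1/\delta)-O(L)$. The triple-root rate of an FOTD plant limits one or two loops with real gains, and is exceeded by three. Our construction is perturbative and uses a root of high multiplicity, so we do not offer it as a tuning rule.

Several questions remain. We do not know the value of $\sigma_3(\tau)$ or of $\sup_n\sigma_n(\tau)$ for any $\tau>0$. We do not know whether the bound on the gains can be dropped from Theorem 2, or whether coupling can still improve the rate when overshoot is forbidden in every reference direction. The best decay rate for channels with unequal delays is also not determined here.

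\begin{thebibliography}{99}
\bibitem{huba} M. Huba, Performance measures, performance limits and optimal PI control for the IPDT plant, Journal of Process Control 23 (2013) 500--515.
\bibitem{bmn} I. Boussaada, G. Mazanti, S.-I. Niculescu, The generic multiplicity-induced-dominancy property from retarded to neutral delay-differential equations: When delay-systems characteristics meet the zeros of Kummer functions, Comptes Rendus Math\'ematique 360 (2022) 349--369.
\bibitem{second} I. Boussaada, S.-I. Niculescu, A. El-Ati, R. P\'erez-Ramos, K. Trabelsi, Multiplicity-induced-dominancy in parametric second-order delay differential equations: Analysis and application in control design, ESAIM: Control, Optimisation and Calculus of Variations 26 (2020) 57.
\bibitem{balogh} T. Balogh, I. Boussaada, T. Insperger, S.-I. Niculescu, Conditions for stabilizability of time-delay systems with real-rooted plant, International Journal of Robust and Nonlinear Control 32 (2022) 3206--3224.
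\bibitem{source} S. Gulgonul, Minimum settling-time PI control of pure delay processes under a hard non-overshoot constraint: exact boundary-contact characterization and the role of the MID point, arXiv:2606.15418 (2026).
\bibitem{fotd} S. Gulgonul, Monotonic, minimum-settling-time PI tuning for first-order-plus-dead-time plants: A tangency characterization, arXiv:2606.22217 (2026).
\bibitem{hovd} M. Hovd, R. D. Braatz, S. Skogestad, SVD controllers for $H_2$-, $H_\infty$- and $\mu$-optimal control, Automatica 33 (1997) 433--439.
\bibitem{schurer} F. Sch\"urer, Zur Theorie des Balancierens, Mathematische Nachrichten 1 (1948) 295--331.
\bibitem{sieber} J. Sieber, B. Krauskopf, Extending the permissible control loop latency for the controlled inverted pendulum, Dynamical Systems 20 (2005) 189--199.
\bibitem{munoz} V. Mu\~noz, R. P\'erez-Marco, Unified treatment of explicit and trace formulas via Poisson--Newton formula, Communications in Mathematical Physics 336 (2015) 1201--1230.
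\bibitem{odlyzko} A. M. Odlyzko, Bounds for discriminants and related estimates for class numbers, regulators and zeros of zeta functions: a survey of recent results, S\'eminaire de Th\'eorie des Nombres de Bordeaux 2 (1990) 119--141.
\bibitem{vinnikov} V. Vinnikov, Complete description of determinantal representations of smooth irreducible curves, Linear Algebra and its Applications 125 (1989) 103--140.
\bibitem{michiels} W. Michiels, S.-I. Niculescu, Stability, Control, and Computation for Time-Delay Systems: An Eigenvalue-Based Approach, 2nd ed., SIAM, Philadelphia, 2014.
\end{thebibliography}
\end{document}
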